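# The Conditioning of the Riccati Equation and the Distance to Ill-Posedness: One Input Versus Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Perturbation bounds for the discrete algebraic Riccati equation (DARE) usually involve a measure of closed-loop stability. We ask whether this measure can be replaced by an open-loop frequency domain quantity: the distance $\delta$ to the nearest complex problem that is unstabilizable or undetectable. We take a unit control weight and data of norm at most $a$, with $\delta\le1\le a$, and we measure changes in the solution $P$ relative to $1+\|P\|$. The answer depends on the number of inputs. With one input, the condition number is at most $30a^2/\delta^3$ in every state dimension, and a similar bound holds for the optimal gain. For each fixed $a>1$, the exponent $3$ in the bound for $P$ cannot be lowered. With two or more inputs and fixed $a>1$, the largest condition number over all state dimensions is $\exp\big((a^2\log a^2-a^2+1)/(2\delta^2)+O(1/\delta)\big)$ as $\delta\to0$.

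## I. Introduction

The linear-quadratic regulator (LQR) problem is well posed when the plant is stabilizable and the cost is detectable. Its solution is then obtained from the discrete algebraic Riccati equation (DARE). Both conditions are frequency domain rank tests, and the smallest singular value $\delta$ in these tests is the distance to an ill-posed problem under complex perturbations [1]. For many numerical problems, the reciprocal of such a distance controls the condition number [2]. It is natural to ask whether some power of $1/\delta$ does the same for the DARE.

Existing DARE perturbation results use other constants. The bounds of Konstantinov et al. [3] and Sun [4] involve the inverse of the closed-loop Lyapunov operator. Mania et al. [5] use a time domain measure of closed-loop stability, and Simchowitz and Foster [6] use powers of the norm of the solution $P$. Most recently, Newton, Balzano, and Seiler [7] use the $\mathcal H_\infty$-norm of the closed-loop resolvent. They assume only stabilizability and detectability, and they perturb a square root factor of the state cost. We adopt their setting. Work of a different kind concerns the size of $P$. Gahinet and Laub [8] relate continuous-time Riccati solutions to the distance to uncontrollability, and Tsiamis et al. [9] show that constants such as $\|P\|$ can grow exponentially with the state dimension.

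This letter determines the worst-case sensitivity of $P$, relative to $1+\|P\|$, in terms of $\delta$. Suppose that the control weight is the identity and that the data have norm at most $a$, where $\delta\le1\le a$.

- With one input, the condition number is at most $30a^2/\delta^3$ in every state dimension. This holds although $\|P\|$ and the stability measures of [5] and [7] can be exponentially large in $1/\delta^2$. We also bound the sensitivity of the gain, and we obtain explicit bounds for all perturbations smaller than $\delta$.
- For fixed $a>1$ and $\delta\to0$, the rate $\delta^{-3}$ for $P$ is attained up to a factor $\log^5(1/\delta)$.
- With two or more inputs and fixed $a>1$, the worst case is exponential in $1/\delta^2$. We find the leading constant in the exponent.

In both lower bounds, the state dimension grows as $\delta\to0$.

Section II defines the distance and the condition number. Section III bounds closed-loop inner products by integrals over the exterior of the unit disk. It uses a device from the corona problem, in which a pointwise pseudoinverse is corrected to an analytic inverse through its $\bar\partial$ derivative; see [10]. The main new step is a cancellation that occurs for one input (Lemma III.3). Section IV proves the three results and compares them with earlier bounds.

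## II. Problem Formulation

Consider the system and cost
$$
x_{k+1}=Ax_k+Bu_k,\qquad \sum_{k=0}^\infty\left(\|Cx_k\|^2+\|u_k\|^2\right),
\tag{1}
$$
where $x_k\in\mathbb R^{n_x}$ and $u_k\in\mathbb R^{n_u}$. We write $\Sigma=(A,B,C)$ for the real data. A general control weight $R\succ0$ reduces to (1), with the same DARE solution, on replacing $B$ by $BR^{-1/2}$. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm.

**Assumption II.1.** The pair $(A,B)$ is stabilizable and the pair $(C,A)$ is detectable.

We use the following standard facts.

**Lemma II.2** ([11], [12]). *Under Assumption II.1, the DARE*
$$
P=A^\top PA+C^\top C-A^\top PBS^{-1}B^\top PA,\qquad S:=I+B^\top PB,
\tag{2}
$$
*has a unique solution $P\succeq0$. The minimum of (1) over all input sequences, starting from $x_0=v$, is $v^\top Pv$. It is attained by $u_k=-Kx_k$ with $K:=S^{-1}B^\top PA$, and $A-BK$ is Schur. The matrices $P$ and $K$ are smooth functions of $\Sigma$ on the open set where the assumption holds.*

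We measure data and perturbations in the norm
$$
\|\Sigma\|:=\max\left\{\big\|\begin{bmatrix}A&B\end{bmatrix}\big\|,\ \left\|\begin{bmatrix}A\\C\end{bmatrix}\right\|\right\}.
$$
This is within a factor $\sqrt2$ of the measure $\max\{\|A\|,\|B\|,\|C\|\}$ used in [7]. Define
$$
d(\Sigma):=\min_{|z|\ge1}\ \min\left\{\sigma_{\min}\begin{bmatrix}zI-A&B\end{bmatrix},\ \sigma_{\min}\begin{bmatrix}zI-A\\C\end{bmatrix}\right\},
$$
where $\sigma_{\min}$ is the $n_x$-th singular value. By the Hautus test, Assumption II.1 is equivalent to $d(\Sigma)>0$. As in [1], $d(\Sigma)$ is the distance to the nearest complex triple that violates the assumption. Weyl's inequality gives
$$
|d(\Sigma_1)-d(\Sigma_2)|\le\|\Sigma_1-\Sigma_2\|.
\tag{3}
$$

A dot denotes the derivative along a line $\Sigma+t\dot\Sigma$ of real data. The condition number is
$$
\kappa(\Sigma):=\max_{\|\dot\Sigma\|\le1}\frac{\|\dot P\|}{1+\|P\|}.
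$$
The denominator contains $1$ because Assumption II.1 allows $P=0$.

For $0<\delta\le1\le a$, let $\mathcal D(a,\delta)$ be the set of all data, of any dimensions, with $\|\Sigma\|\le a$ and $d(\Sigma)\ge\delta$. Our goal is to estimate
$$
\kappa_m(a,\delta):=\sup\{\kappa(\Sigma):\ \Sigma\in\mathcal D(a,\delta),\ n_u=m\}.
$$
The answer for $m\ge2$ involves the function
$$
\Psi(a):=\int_1^{a^2}\log t\,dt=a^2\log a^2-a^2+1.
$$

## III. Bounds on Closed-Loop Inner Products

Fix $\Sigma\in\mathcal D(a,\delta)$. For vector-valued functions on the unit circle, write
$$
\langle f_1,f_2\rangle:=\frac1{2\pi}\int_0^{2\pi}f_1(e^{i\theta})^*f_2(e^{i\theta})\,d\theta,\qquad \|f\|_2:=\langle f,f\rangle^{1/2}.
$$
Let $\partial$ and $\bar\partial$ be the Wirtinger derivatives with respect to $z$ and $\bar z$.

We begin with the open-loop objects. Set
$$
G:=\begin{bmatrix}A&B\end{bmatrix},\quad E:=\begin{bmatrix}I&0\end{bmatrix},\quad W:=\operatorname{diag}(C,I),\quad F(z):=zE-G,
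$$
so that $\|G\|\le a$ and $\|W\|\le a$. For $|z|\ge1$, the pseudoinverse of $F$ and the orthogonal projection onto its kernel are
$$
N:=F^*(FF^*)^{-1},\qquad \Pi:=I-NF.
$$
Let $s(r):=\max\{\delta,r-a\}$. We have $\sigma_{\min}F(z)\ge s(|z|)$, $\bar\partial F=0$, and $\bar\partial F^*=E^\top$. Therefore
$$
\|N(z)\|\le \frac1{s(|z|)},\qquad \bar\partial N=\Pi E^\top N^*N.
\tag{4}
$$
Direct integration and the inequality $r\le a+s(r)$ give
$$
\int_1^\infty\frac{dr}{s(r)^k}\le\frac{2a}{\delta^k}\quad(k=2,3),\qquad \int_1^\infty\frac{r\,dr}{s(r)^3}\le\frac{4a^2}{\delta^3}.
\tag{5}
$$

The closed-loop objects are
$$
Y(z):=\begin{bmatrix}I\\-K\end{bmatrix}(zI-A+BK)^{-1},\quad
\Theta(z):=\left(\begin{bmatrix}0\\I\end{bmatrix}+Y(z)B\right)S^{-1/2},\quad
L:=S^{1/2}\begin{bmatrix}K&I\end{bmatrix}.
$$
Both $Y$ and $\Theta$ are analytic and bounded on $|z|\ge1$. From now on, $v$ is a real unit vector, $y:=Yv$, and $p:=1+\|P\|$. By Parseval's identity,
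$$
\|Wy\|_2^2=v^\top Pv\le p.
\tag{6}
$$

The next lemma connects the two sets of objects. Part (b) is the usual inner factorization associated with the DARE [12].

**Lemma III.1.** *The following statements hold.*

*(a) For $|z|\ge1$,*
$$
\begin{bmatrix}Y&\Theta\end{bmatrix}=\begin{bmatrix}F\\L\end{bmatrix}^{-1},\qquad Y=N-\Theta LN,\qquad \Theta L\Pi=\Pi.
$$

*(b) For $|z|=1$, we have $(W\Theta)^*W\Theta=I$ and $(WY)^*W\Theta=zPE\Theta$.*

*(c) We have $1\le\|L\|\le a\sqrt p$. For $|z|=1$ and every vector $\xi$,*
$$
\|WY\|\le\frac{2a\|L\|}{\delta},\qquad \|\xi\|\le\frac{\|F\xi\|+2a\|W\xi\|}{\delta}.
$$

*Proof.* Multiplication gives $FY=I$, $F\Theta=0$, $LY=0$, and $L\Theta=I$. This is the first identity in (a), and it implies $YF+\Theta L=I$. Multiply on the right by $N$ and by $\Pi$ to obtain the other two.

For (b), the DARE and the definition of $K$ can be written as
$$
L^\top L=W^\top W+G^\top PG-E^\top PE.
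\tag{7}
$$
Also $G\Theta=zE\Theta$ and $GY=zEY-I$. Multiply (7) on the right by $\Theta$, and on the left by $\Theta^*$ or by $Y^*$. For $|z|=1$ this gives the two identities.

For (c), the bounds on $\|L\|$ follow from $S\succeq I$ and from (7). Parts (a) and (b) give $\|WY\|\le(a+\|L\|)/\delta\le2a\|L\|/\delta$. Finally, partition $\xi=(x,u)$. Since $(zI-A)x=F\xi+Bu$ and $d(\Sigma)\ge\delta$,
$$
\delta\|x\|\le\left\|\begin{bmatrix}F\xi+Bu\\Cx\end{bmatrix}\right\|\le\|F\xi\|+a\|W\xi\|.
$$
Combine this with $\|u\|\le\|W\xi\|$. ∎

Optimality makes $Wy$ orthogonal to $W\Theta f$ whenever $f$ is stable and strictly proper. The next lemma extends this fact to functions that are not analytic. Define
$$
\mathcal E(f):=\int_1^\infty\max_{|z|=r}\|\bar\partial f(z)\|\,dr.
$$

**Lemma III.2.** *Let $f$ be continuously differentiable on $|z|\ge1$, with values in $\mathbb C^{n_u}$, and let $f(z)\to0$ as $z\to\infty$. Let $H$ be a rational row vector that is bounded on $|z|\ge1$. Then*
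$$
\left|\frac1{2\pi}\int_0^{2\pi}H(e^{i\theta})f(e^{i\theta})\,d\theta\right|\le2\|H\|_2\,\mathcal E(f).
\tag{8}
$$
*In particular,*
$$
|\langle Wy,W\Theta f\rangle|\le2\|Wy\|_2\,\mathcal E(f).
\tag{9}
$$

*Proof.* Apply the Cauchy–Green formula to $Hf/z$ on $1\le|z|\le r_0$, and let $r_0\to\infty$. The integral over the outer circle tends to zero. Hence the mean of $Hf$ over the unit circle equals
$$
-\frac1\pi\int_1^\infty\!\!\int_0^{2\pi}\frac{H(z)\,\bar\partial f(z)}{z}\,r\,d\theta\,dr,\qquad z=re^{i\theta}.
$$
The function $H$ is a power series in $1/z$. By Parseval's identity and the Cauchy–Schwarz inequality, the mean of $\|H\|$ on each circle $|z|=r\ge1$ is at most $\|H\|_2$. This proves (8).

For (9), take $H=zv^\top PE\Theta$, which is bounded because $E\Theta$ is strictly proper. By Lemma III.1(b), $H=(Wy)^*W\Theta$ on the unit circle, and $\|H\|_2\le\|Wy\|_2$. ∎

We now specialize to one input. Each of the two functions below contains a factor $L$, which may be very large. Only one such factor remains in the bound on the $\bar\partial$ derivative of their product.

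**Lemma III.3.** *Let $n_u=1$, and let $\dot G$ be a constant matrix with $\|\dot G\|\le1$. Define the scalar functions*
$$
g:=LNv,\qquad b:=LN\dot G\Theta.
$$
*Both are $O(1/|z|)$ at infinity, and for $|z|=r\ge1$,*
$$
|\bar\partial b|\le s(r)^{-2},\qquad |\bar\partial(bg)|\le2\|L\|\,s(r)^{-3}.
$$

*Proof.* The decay follows from (4) and the boundedness of $\Theta$. Since $\Theta$ is a column and $L\Pi$ is a row, Lemma III.1(a) gives
$$
\|\Theta\|\,\|L\Pi\|=\|\Theta L\Pi\|=\|\Pi\|=1.
\tag{10}
$$
Write $s=s(r)$. From (4), (10), and $\bar\partial\Theta=0$, we obtain
$$
|g|\le\frac{\|L\|}{s},\qquad |\bar\partial b|\le\frac1{s^2},\qquad |b|\le\frac{\|L\|\,\|\Theta\|}{s},\qquad |\bar\partial g|\le\frac1{\|\Theta\|\,s^2}.
$$
The product rule completes the proof. ∎

## IV. Main Results

We first record how derivative bounds give bounds for finite perturbations. This is a simple instance of the self-bounding argument of [6].

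**Lemma IV.1.** *Let $\Sigma_t=\Sigma_0+t\dot\Sigma$ with $\|\dot\Sigma\|\le1$. Suppose that $\Sigma_t$ satisfies Assumption II.1 and $\kappa(\Sigma_t)\le\bar\kappa$ for $0\le t\le\epsilon$. Then*
$$
\|P_\epsilon-P_0\|\le(e^{\bar\kappa\epsilon}-1)(1+\|P_0\|).
$$

*Proof.* The function $\psi(t):=1+\|P_0\|+\int_0^t\|\dot P_\tau\|\,d\tau$ is at least $1+\|P_t\|$. Hence $\dot\psi\le\bar\kappa\psi$, and $\|P_\epsilon-P_0\|\le\psi(\epsilon)-\psi(0)\le(e^{\bar\kappa\epsilon}-1)\psi(0)$. ∎

Our main result is the following bound.

**Theorem IV.2.** *Let $n_u=1$ and $0<\delta\le1\le a$. For every $\Sigma\in\mathcal D(a,\delta)$ and $\|\dot\Sigma\|\le1$,*
$$
\|\dot P\|\le\frac{30a^2}{\delta^3}(1+\|P\|),\qquad \|\dot K\|\le\frac{43a^3}{\delta^3}(1+\|K\|).
\tag{11}
$$
*Moreover, if $\Sigma_1\in\mathcal D(a,\delta)$ and $\|\Sigma_2-\Sigma_1\|\le\epsilon<\delta$, then $\Sigma_2$ satisfies Assumption II.1 and*
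$$
\begin{aligned}
\|P_2-P_1\|&\le\left[\exp\left(\frac{30(a+\epsilon)^2\epsilon}{(\delta-\epsilon)^3}\right)-1\right](1+\|P_1\|),\\
\|K_2-K_1\|&\le\left[\exp\left(\frac{43(a+\epsilon)^3\epsilon}{(\delta-\epsilon)^3}\right)-1\right](1+\|K_1\|).
\end{aligned}
\tag{12}
$$

*Proof.* Differentiate the first identity in Lemma III.1(a). Since $\dot F=-\dot G$,
$$
\begin{bmatrix}\dot Y&\dot\Theta\end{bmatrix}=(Y\dot G-\Theta\dot L)\begin{bmatrix}Y&\Theta\end{bmatrix}.
\tag{13}
$$
It follows that
$$
\frac d{dt}(Wy)=\zeta-W\Theta\dot Ly,\qquad \zeta:=(\dot W+WY\dot G)y.
\tag{14}
$$
The function $\dot Ly$ is analytic on $|z|\ge1$ and vanishes at infinity. By (9), $W\Theta\dot Ly$ is therefore orthogonal to $Wy$. Differentiating (6) gives
$$
v^\top\dot Pv=2\operatorname{Re}\langle Wy,\zeta\rangle.
\tag{15}
$$
Up to this point, the argument holds for any number of inputs.

Next, substitute $Y=N-\Theta LN$ and $y=Nv-\Theta g$ to obtain
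$$
\zeta=\zeta_0+W\Theta\,bg,\qquad \zeta_0:=(\dot W+WN\dot G)y-W\Theta LN\dot GNv.
\tag{16}
$$
On the unit circle, $\|\dot W+WN\dot G\|\le2a/\delta$. Since $Fy=v$, Lemma III.1(c) gives $\|y\|_2\le(1+2a\|Wy\|_2)/\delta$. Thus
$$
\|\zeta_0\|_2\le\frac{2a+4a^2\|Wy\|_2+\|L\|}{\delta^2}.
\tag{17}
$$

We can now bound $\dot P$. Using $\|Wy\|_2\le\sqrt p$ and $\|L\|\le a\sqrt p$, we get $\|\zeta_0\|_2\le7a^2\sqrt p/\delta^2$. Lemma III.3 and (5) give $\mathcal E(bg)\le4a^2\sqrt p/\delta^3$. Hence (9), (15), and (16) yield
$$
|v^\top\dot Pv|\le2\sqrt p\,\big(\|\zeta_0\|_2+2\mathcal E(bg)\big)\le\frac{30a^2p}{\delta^3}.
$$
The matrix $\dot P$ is real and symmetric, so this proves the first bound in (11).

We turn to the gain. By (9) with $f=1/z$, the identity $\langle W\Theta/z,Wy\rangle=0$ holds for every well-posed problem. We differentiate it. From (13),
$$
\frac d{dt}(W\Theta)=(\dot W+WN\dot G)\Theta-W\Theta(b+\dot L\Theta).
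$$
Also $\dot Ly=S^{1/2}\dot K(zI-A+BK)^{-1}v$, and so $\langle1/z,\dot Ly\rangle=S^{1/2}\dot Kv$. Together with (14) and (16), these relations give
$$
\begin{aligned}
S^{1/2}\dot Kv={}&\langle W\Theta/z,\zeta_0\rangle+\langle1,zbg\rangle\\
&+\langle(\dot W+WN\dot G)\Theta/z,\,Wy\rangle-\langle W\Theta(b+\dot L\Theta)/z,\,Wy\rangle.
\end{aligned}
$$
Lemma III.1 gives $\|L\|\ge1$, $\|Wy\|_2\le2a\|L\|/\delta$, and $\|\Theta\|\le2a/\delta$ on the unit circle. We bound the absolute values of the four terms in order.

1. By (17), the first is at most $11a^3\|L\|/\delta^3$.
2. The function $zbg$ vanishes at infinity. By (8) with $H=1$, Lemma III.3, and (5), the second is at most $2\mathcal E(zbg)\le16a^2\|L\|/\delta^3$.
3. The third is at most $(2a/\delta)^2\|Wy\|_2\le8a^3\|L\|/\delta^3$.
4. The function $\dot L\Theta$ is analytic and bounded. By (9), Lemma III.3, and (5), the fourth is at most $2\|Wy\|_2\,\mathcal E(b/z)\le8a^2\|L\|/\delta^3$.

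The sum is at most $43a^3\|L\|/\delta^3$. Since $\|L\|\le S^{1/2}(1+\|K\|)$ and $S$ is a scalar, the second bound in (11) follows.

Finally, (3) shows that the segment from $\Sigma_1$ to $\Sigma_2$ lies in $\mathcal D(a+\epsilon,\delta-\epsilon)$. Lemma IV.1 gives the first bound in (12). The same argument with $K$ in place of $P$ gives the second. ∎

The lower bounds use a truncation of the lowering operator of the quantum harmonic oscillator. Let $0<h\le1$ and $w_k:=h\sqrt k$. On $\mathbb R^n$, with standard basis $e_0,\dots,e_{n-1}$, define
$$
A_oe_0:=0,\qquad A_oe_k:=w_ke_{k-1}\quad(1\le k<n),\qquad B_o:=w_ne_{n-1}.
$$
Set $\pi_k:=w_{k+1}\cdots w_{n-1}$, with $\pi_{n-1}=1$, and $\Lambda:=\sum_{k=0}^{n-1}\pi_k^2$.

**Lemma IV.3.** *The oscillator has the following properties.*

*(a) $\|[A_o\ \ B_o]\|=w_n$, and $F_o(z):=[zI-A_o\ \ {-B_o}]$ satisfies $\sigma_{\min}F_o(z)\ge h$ for all $z\in\mathbb C$.*

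*(b) Let $C=\beta I$ with $\beta>0$. The zero input has cost at most $\beta^2\Lambda\|x_0\|^2$, and $\|P\|=e_{n-1}^\top Pe_{n-1}=\beta^2\Lambda$.*

*(c) If $w_{n-1}\ge1$, then $\log\Lambda\ge\Psi(w_{n-1})/h^2$.*

*Proof.* We have $A_oA_o^\top+B_oB_o^\top=\operatorname{diag}(w_1^2,\dots,w_n^2)=A_o^\top A_o+h^2I$. Hence $F_oF_o^*=(zI-A_o)^*(zI-A_o)+h^2I$, which proves (a).

The cost matrix of the zero input is $\beta^2\operatorname{diag}(\lambda_k)$, where $\lambda_0=1$ and $\lambda_k=1+w_k^2\lambda_{k-1}$. By induction the $\lambda_k$ increase, and $\lambda_{n-1}=\Lambda$. Conversely, start from $x_0=e_{n-1}$. At time $n-1-k$, no input has yet reached the $e_k$ coordinate, so this coordinate equals $\pi_k$. Every input therefore costs at least $\beta^2\Lambda$. This proves (b).

For (c), let $k_0=\lfloor h^{-2}\rfloor$. Then
$$
\log\Lambda\ge\log\pi_{k_0}^2=\sum_{k=k_0+1}^{n-1}\log(kh^2)\ge\int_{h^{-2}}^{n-1}\log(th^2)\,dt=\frac{\Psi(w_{n-1})}{h^2}.\qquad∎
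$$

We next show that the exponent in the bound for $P$ is optimal.

**Theorem IV.4.** *Fix $a>1$. There is a constant $c>0$ such that, for all sufficiently small $\delta$,*
$$
\frac{c}{\delta^3\log^5(1/\delta)}\le\kappa_1(a,\delta)\le\frac{30a^2}{\delta^3}.
$$

*Proof.* The upper bound is Theorem IV.2. For the lower bound, we inject a signal into the oscillator some distance ahead of the control. A perturbation then sends the signal backward, so that it is amplified again but still cannot be reached by the control.

*Construction.* Fix $\mu>1$ and $\beta>0$ with $\mu^2+2\beta^2<a^2$. The symbols $\lesssim$ and $\gtrsim$ hide positive constants that depend only on $\mu$ and $\beta$. For a large integer $j$, set
$$
h:=\mu^{-j},\quad n:=\lceil\mu^{2/j}h^{-2}\rceil,\quad q:=n-1-j-j^2,\quad k_1:=n-\lfloor n/j^2\rfloor.
$$
The ratio of $w_k$ to $\mu^{1/j}\sqrt{k/n}$ lies between $1$ and $1+O(1/n)$. For large $j$, it follows that
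$$
w_k\ge1\quad(k\ge n-2n/j^2),\qquad \pi_q=\mu^{j+1}(1+o(1)).
\tag{18}
$$
It also follows that, for $k_1\le k\le q$,
$$
\frac{\pi_k}{\pi_{k+j^2-1}}\ge\left(\mu^{1/j}\sqrt{1-j^{-2}}\right)^{j^2-1}\gtrsim\frac1h.
\tag{19}
$$

Append states $e'_1,\dots,e'_j$ to the oscillator, with
$$
Ae'_i=\mu e'_{i-1}\quad(2\le i\le j),\qquad Ae'_1=\beta e_q.
$$
Keep the input $B_o$, take $C=\beta I$, and call the resulting problem $\Sigma_0$. The rows of $[A\ \ B]$ are orthogonal and $w_n\le\mu$ for large $j$. Hence $\|\Sigma_0\|^2\le\mu^2+2\beta^2<a^2$.

*Distance to ill-posedness.* We first show that $F_o(z)\xi=e_q$ has a solution with $\|\xi\|\lesssim j$ for every $|z|\ge1$. Row $k$ of $F_o\xi$ is $z\xi_k-w_{k+1}\xi_{k+1}$, where $\xi_n$ is the input coordinate. There are two cases.

- If $|z|\le(1+j^{-2})w_q$, take $\xi_k=0$ for $k\le q$, $\xi_{q+1}=-1/w_{q+1}$, and $\xi_{k+1}=z\xi_k/w_{k+1}$ for $k>q$. There are $j^2+j+1$ nonzero entries, each of modulus at most $(1+j^{-2})^{j^2+j}\le e^2$.
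- Otherwise, take $\xi_k=0$ for $k>q$, $\xi_q=1/z$, and $\xi_k=w_{k+1}\xi_{k+1}/z$ for $k<q$. Then $|\xi_{q-i}|\le(1+j^{-2})^{-i}$, so $\|\xi\|^2\le j^2+1$.

Now consider $F(z)\xi=\eta$ for $\Sigma_0$, with $\|\eta\|=1$ and $|z|\ge1$. The appended rows determine the appended coordinates $\xi'$, and $\|\xi'\|\le\sum_{i<j}\mu^i\lesssim1/h$. The oscillator rows read $F_o\xi_o=\eta_o+\beta\xi'_1e_q$. By Lemma IV.3(a) and the two cases above, they have a solution of norm $\lesssim j/h$. Since also $C=\beta I$, we conclude that
$$
d(\Sigma_0)\gtrsim h/j.
\tag{20}
$$

*Nominal cost.* Let $\rho:=\beta\mu^{j-1}/\pi_q$, which tends to $\beta\mu^{-2}$ by (18). With zero input, the trajectory from $e'_j$ passes through $\rho\pi_ke_k$ for each $k\le q$. Its cost is $\lesssim h^{-2}+\Lambda\lesssim\Lambda$, because $\Lambda\ge\pi_q^2\gtrsim h^{-2}$.

The trajectories from the other $e'_i$ cost less, and these $j$ trajectories are mutually orthogonal at each time. Together with Lemma IV.3(b), this bounds both diagonal blocks of the positive semidefinite zero-input cost matrix. Hence
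$$
1+\|P_0\|\lesssim\Lambda.
\tag{21}
$$

*Perturbed cost.* Let $\dot Ae_k=e_{k+j^2-1}$ for $k_1\le k\le q$, and let $\dot A$ vanish on the other basis vectors. Take $\dot B=0$ and $\dot C=0$, so that $\|\dot\Sigma\|=1$. Consider $\Sigma_t=\Sigma_0+t\dot\Sigma$ for $t\ge0$, starting from $x_0=e'_j$.

Fix $l\le k_1$. One time step lowers an oscillator index by at most one, and the input first reaches $e_{n-1}$ at time $1$. Thus the $e_l$ coordinate at time $n-1-l$ does not depend on the input. It equals $e_l^\top(A+t\dot A)^{n-1-l}e'_j$, which is a sum of nonnegative path weights.

For each $k_1\le k\le q$, consider the path that descends to $e_k$, jumps once to $e_{k+j^2-1}$, and then descends to $e_l$. Its length is $j+q+j^2-l=n-1-l$, and its weight is $t\rho\pi_l\pi_k/\pi_{k+j^2-1}$. There are $\gtrsim h^{-2}j^{-2}$ such paths. By (19), the coordinate is $\gtrsim t\pi_lh^{-3}j^{-2}$.

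By (18), $\pi_{l-\lfloor n/j^2\rfloor}\ge\pi_l$ for $l>k_1$. Hence $\sum_{l\le k_1}\pi_l^2\ge\Lambda/2$. Summing the state costs of the coordinates above gives, whenever $\Sigma_t$ is well posed,
$$
\|P_t\|\gtrsim\left(\frac{t}{h^3j^2}\right)^2\Lambda.
\tag{22}
$$

*Conclusion.* Take $\epsilon=c_1h^3j^2$, where $c_1$ is a large constant. By (3) and (20), there is a constant $c_0>0$ such that, for large $j$, the problems $\Sigma_t$ with $0\le t\le\epsilon$ lie in $\mathcal D(a,\delta_j)$, where $\delta_j:=c_0h/j$. By (21) and (22), we can choose $c_1$ so that $\|P_\epsilon-P_0\|\ge1+\|P_0\|$. Lemma IV.1 then gives
$$
\kappa_1(a,\delta_j)\ge\frac{\log2}{\epsilon}\gtrsim\frac1{\delta_j^3\,j^5}.
$$
Finally, $j\lesssim\log(1/\delta_j)$, the ratio $\delta_{j+1}/\delta_j$ tends to $1/\mu$, and $\kappa_1$ is nonincreasing in $\delta$. The bound therefore extends to all small $\delta$. ∎

With a second input, the first equality in (10) can fail. The next theorem shows that the polynomial bound fails as well.

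**Theorem IV.5.** *Fix $a>1$ and $m\ge2$. As $\delta\to0$,*
$$
\log\kappa_m(a,\delta)=\frac{\Psi(a)}{2\delta^2}+O\!\left(\frac1\delta\right),
$$
*where the implied constant depends only on $a$.*

*Proof.* We begin with the upper bound. Lemma III.1(c) gives $\|y\|_2\le3a\sqrt p/\delta$, and $\|\dot W+WY\dot G\|\le3a^2\sqrt p/\delta$ on the unit circle. Hence (14) and (15) imply
$$
\kappa(\Sigma)\le\frac{18a^3}{\delta^2}\sqrt{1+\|P\|}.
$$
Now apply Lemma A.1 in the Appendix.

For the lower bound, take the oscillator with $h=\delta+\delta^2$ and $n=\lfloor(a-\delta)^2/h^2\rfloor$. Append one state $e'$ with $Ae'=0$. Let the first two columns of $B$ be $B_o$ and $e'$, let any further columns be zero, and take $C=hI$. For small $\delta$, Lemma IV.3 shows that this problem $\Sigma_0$ satisfies $\|\Sigma_0\|\le a-\delta$, $d(\Sigma_0)\ge h$, and
$$
\|P_0\|=e_{n-1}^\top P_0e_{n-1}=h^2\Lambda\ge\exp\left(\frac{\Psi(a)}{\delta^2}-O\!\left(\frac1\delta\right)\right).
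\tag{23}
$$

Perturb only $A$, in the direction $\dot A=e_{n-3}(e')^\top$, and set $\epsilon:=3a^2\|P_0\|^{-1/2}$. For small $\delta$ we have $\epsilon\le\delta^2$. Hence $\Sigma_t\in\mathcal D(a,\delta)$ for $0\le t\le\epsilon$.

In the problem $\Sigma_\epsilon$, start from $x_0=e_{n-1}$. Apply the value $-w_{n-1}w_{n-2}/\epsilon$ to the second input at time $0$, and apply no other input. Then
$$
x_1=w_{n-1}e_{n-2}-\frac{w_{n-1}w_{n-2}}{\epsilon}\,e',\qquad x_2=0.
$$
The cost is at most $4a^4/\epsilon^2<\|P_0\|/2$. Therefore $\|P_\epsilon-P_0\|\ge\|P_0\|/2\ge(1+\|P_0\|)/4$. Lemma IV.1 gives $\kappa_m(a,\delta)\ge\epsilon^{-1}\log(5/4)$, and (23) completes the proof. ∎

We compare Theorem IV.2 with the main result of [7], restated here for $R=I$.

**Proposition IV.6** ([7]). *Let $\Sigma_1$ and $\Sigma_2$ satisfy Assumption II.1, with corresponding matrices differing by at most $\epsilon$ in norm. Define*
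$$
\hat c:=\max_{|z|\ge1}\|(zI-A_1+B_1K_1)^{-1}\|,\qquad \alpha:=(1+\|A_1\|)(1+\|B_1\|)(1+\|P_1\|),
$$
*and $f_0:=2\hat c(1+\alpha)\left[1+8\hat c+4\hat c(\|C_1\|+\alpha)\right]$. For sufficiently small $\epsilon$,*
$$
\|P_2-P_1\|\le\left[2\sqrt{1+\|P_1\|}+\epsilon f_0\right]\epsilon f_0.
$$

Let $\Sigma_1$ be the oscillator with $h=\delta$, $n=\lfloor4/\delta^2\rfloor$, and $C=I$. It has one input, belongs to $\mathcal D(\sqrt5,\delta)$, and meets the stronger assumptions on the cost made in [5] and [6]. Since $\Psi(2)>2$, we have $\|P_1\|=\Lambda\ge e^{2/\delta^2}$ for small $\delta$. Every state trajectory from $e_{n-1}$ has energy at least $\Lambda$, so $\hat c^2\ge\Lambda$ as well.

On this example, the bounds in Proposition IV.6 and in [5, Prop. 1] are both at least a constant times $\Lambda\epsilon(1+\|P_1\|)$. The bounds in [6] require $\epsilon$ to be smaller than an inverse power of $\Lambda$. Theorem IV.2 replaces the factor $\Lambda$ by $150/\delta^3$ to first order, and (12) remains linear in $\epsilon$ up to $\epsilon$ of order $\delta^3$. Both the constant and the range of perturbations therefore improve by an exponential factor. This range also far exceeds the complex stability radius $1/\hat c$ of the nominal closed loop. On problems where $\hat c$ and $\|P_1\|$ are moderate, we do not claim that our constants are smaller.

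## V. Conclusion

For bounded data and one input, the sensitivities of the DARE solution and the optimal gain, relative to $1+\|P\|$ and $1+\|K\|$, are at most cubic in the reciprocal of the distance to ill-posedness. No closed-loop constant and no dimension enters the bounds. With two or more inputs and $a>1$, the worst-case sensitivity of $P$ is exponential in $1/\delta^2$. We have not closed the logarithmic gap in Theorem IV.4, and we have not shown that the exponent $3$ is optimal for the gain.

## Appendix: Supplemental Lemma

The upper bound in Theorem IV.5 uses an estimate on the size of $P$. Treil and Wick [10, Theorem 0.2] bound an analytic projection by the exponential of a potential for $\|\partial\Pi\|^2$. We use the same idea, with a direct argument that keeps track of the constant in the exponent.

**Lemma A.1.** *For any number of inputs, every $\Sigma\in\mathcal D(a,\delta)$ satisfies*
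$$
\|P\|^{1/2}\le\frac{5a^2}{\delta^2}\,e^{\Phi/2},\qquad \Phi:=\frac{\Psi(a)}{\delta^2}+\frac{3a^2}{\delta}.
$$

*Proof.* By Lemma III.1(a), $\|Wy\|_2^2=\langle Wy,WNv\rangle-\langle Wy,W\Theta LNv\rangle$. Applying (9), (4), and (5) gives
$$
\|Wy\|_2\le\frac a\delta+\frac{4a}{\delta^2}\sup_{|z|\ge1}\|L\Pi(z)\|.
$$
It is therefore enough to prove $\|L\Pi\|\le ae^{\Phi/2}$ on $|z|\ge1$. On the unit circle, Lemma III.1 gives $\|L\Pi\|=\|W\Theta L\Pi\|=\|W\Pi\|\le a$.

Let $D:=NE\Pi$. From (4) and $N^*NF=N^*$, we obtain
$$
\bar\partial\Pi=-D^*,\qquad \partial\Pi=-D,\qquad \partial\bar\partial\Pi=DD^*-D^*D.
$$
Since $zE\Pi=G\Pi$, we also have
$$
\|D(z)\|^2\le\omega(|z|),\qquad \omega(r):=\frac{\min\{1,a/r\}^2}{s(r)^2}.
$$

Fix a unit vector $\eta\in\mathbb C^{n_u}$, and set $\ell:=L^\top\eta$ and $\chi(z):=\ell^*\Pi(z)\ell$. The function $\chi$ is bounded. It is positive because $\Theta^*\Pi\ell=\eta\ne0$. Since $D=D\Pi$, we have $|\partial\chi|^2\le\|D^*\ell\|^2\chi$ and $\|D\ell\|^2\le\omega\chi$. Therefore
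$$
\partial\bar\partial\log\chi=\frac{\|D^*\ell\|^2-\|D\ell\|^2}{\chi}-\frac{|\partial\chi|^2}{\chi^2}\ge-\omega(|z|).
$$

Define the radial function
$$
\phi(z):=4\int_1^\infty\omega(r)\,r\log\min\{r,|z|\}\,dr.
$$
It vanishes on the unit circle and satisfies $\partial\bar\partial\phi=-\omega(|z|)$. Splitting the integral at $r=a$ and using $(\log r)/r\le1/e$ gives
$$
0\le\phi\le\frac4{\delta^2}\int_1^ar\log r\,dr+\frac{4a^2}{e}\int_a^\infty\frac{dr}{s(r)^2}=\frac{\Psi(a)}{\delta^2}+\frac{8a^2}{e\delta}\le\Phi.
$$

Thus $\log\chi-\phi$ is subharmonic and bounded above on $|z|>1$, and it is at most $\log a^2$ on the unit circle. Apply the maximum principle after subtracting $t\log|z|$, and let $t\downarrow0$. This gives $\chi\le a^2e^\Phi$ on $|z|\ge1$. Maximizing over $\eta$ yields $\|L\Pi\|^2\le a^2e^\Phi$. ∎

## References

[1] R. Eising, "Between controllable and uncontrollable," *Systems & Control Letters*, vol. 4, 1984.

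[2] J. W. Demmel, "On condition numbers and the distance to the nearest ill-posed problem," *Numerische Mathematik*, vol. 51, 1987.

[3] M. M. Konstantinov, P. Hr. Petkov, and N. D. Christov, "Perturbation analysis of the discrete Riccati equation," *Kybernetika*, vol. 29, 1993.

[4] J.-G. Sun, "Perturbation theory for algebraic Riccati equations," *SIAM Journal on Matrix Analysis and Applications*, vol. 19, 1998.

[5] H. Mania, S. Tu, and B. Recht, "Certainty equivalence is efficient for linear quadratic control," in *Advances in Neural Information Processing Systems*, 2019.

[6] M. Simchowitz and D. J. Foster, "Naive exploration is optimal for online LQR," in *International Conference on Machine Learning*, 2020. arXiv:2001.09576.

[7] R. Newton, L. Balzano, and P. Seiler, "A frequency domain approach to bounding Riccati equation perturbations," arXiv:2609.38515, 2026.

[8] P. Gahinet and A. J. Laub, "Algebraic Riccati equations and the distance to the nearest uncontrollable pair," *SIAM Journal on Control and Optimization*, vol. 30, 1992.

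[9] A. Tsiamis, I. Ziemann, M. Morari, N. Matni, and G. J. Pappas, "Learning to control linear systems can be hard," in *Conference on Learning Theory*, 2022. arXiv:2205.14035.

[10] S. Treil and B. D. Wick, "Analytic projections, corona problem and geometry of holomorphic vector bundles," *Journal of the American Mathematical Society*, vol. 22, 2009. arXiv:math/0702756.

[11] P. Lancaster and L. Rodman, *Algebraic Riccati Equations*. Oxford University Press, 1995.

[12] K. Zhou, J. C. Doyle, and K. Glover, *Robust and Optimal Control*. Prentice Hall, 1996.
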